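# Discounted Planning with a Simulator at the Rate of One-Step Active Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— Finite-sample analyses of fitted Q-iteration usually draw their samples from a fixed distribution. We study what a planner gains by choosing its own. The setting is a discounted problem with finitely many actions, bounded rewards, and a simulator that can be called at any state. Without assumptions on the dynamics, we turn any one-step active learner that tolerates errors proportional to its target accuracy into a planner. The overhead is independent of the accuracy, but exponential in the effective horizon. Suppose that the differences between optimal action values on $[0,1]^d$ are $s$-Hölder and satisfy a margin condition with exponent $\alpha\le\max(1,1/s)$. For each fixed discount factor, the minimax cost of a uniformly $\varepsilon$-optimal policy is then $\tilde\Theta(\varepsilon^{-2-(d-\min(\alpha s,1))/s})$ simulator calls, while sampling plans fixed in advance need $\Omega(\varepsilon^{-2-d/s})$. The optimal exponent can be reached without knowing $s$ or $\alpha$. With known parameters, it can be reached at a cost polynomial in the horizon if the optimal action values are themselves $s$-Hölder, or if $\alpha>0$ and the transitions have bounded densities.**

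## I. INTRODUCTION

A controller needs to know which action is best. In most states one action is clearly better than the others, and a crude estimate identifies it. Accurate estimates are needed only near the surfaces where the best action changes. In classification, an active learner that concentrates its samples near the decision boundary converges faster than any passive learner [4], [15], [18].

It is not obvious that this carries over to planning. The correct action at one state depends on the optimal values of all states that can follow it, and a simulator does not return these values. Farahmand, Ghavamzadeh, Szepesvári and Mannor [8] analyzed Regularized Fitted Q-Iteration with a fixed sampling distribution. They obtained the regression exponent $2+d/s$ under concentrability and smoothness of the Bellman backups of the iterates. They left open how to use the current estimate to select the most informative samples.

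Later work treats parts of this question. With a simulator, [16] attains the exponent $2+d/s$ in the supremum norm when the Bellman operator preserves smoothness, with a constant exponential in the horizon. Margin conditions improve the loss of the greedy policy in [7] and [10], but the samples remain passive. Classification-based policy iteration [14] labels states by rollouts, and [5] allocates the rollouts adaptively within an improvement step. Those labels describe the current policy, so the regularity assumptions must cover the intermediate policies. Resets are used in [17] under realizability of $Q^*$ and a coverage condition. Additional smoothness of action-value differences is exploited in [21], which also assumes that $Q^*$ is smooth. For regular transition kernels, [3] determines the cost of estimating the value of a single state.

Our main result reduces planning to a one-step problem (Theorem 2). If a policy is within $w$ of optimal, then $Q^*$ can be evaluated at any state, to any fixed fraction of $w$, with $O(w^{-2})$ calls. An active learner can use these evaluations to halve the error of the policy, and the process repeats. No concentrability, mixing or Bellman completeness is required. The value function is never represented and need only be measurable. The overhead is exponential in the horizon, and we show that this is unavoidable for a general reduction.

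We then answer the question of [8] for Hölder classes with a margin condition (Theorem 4). For a fixed discount factor we determine the minimax cost up to a constant, apart from one logarithm in a borderline case. Whenever the margin exponent is positive, active sampling is polynomially cheaper than every fixed design. Corollary 6 adapts to unknown smoothness. Theorem 7 gives two conditions under which the same exponent costs only a polynomial in the horizon. To our knowledge, these are the first minimax rates for planning that capture the gain of active sampling under a margin condition.

## II. BACKGROUND AND NOTATION

We consider a Markovian Decision Process (MDP) with measurable state space $\mathcal X$, actions $\mathcal A=\{1,\dots,M\}$ with $M\ge2$, transition kernel $P$, mean reward $r$, and discount factor $\gamma\in(0,1)$. The effective horizon is $H=1/(1-\gamma)$. We write $(PV)(x,a)=\int V(y)P(dy|x,a)$.

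**Assumption A1** Rewards lie in $[0,1]$. A simulator call at any pair $(x,a)$ returns a fresh reward and next state.

The cost of a planner is its number of calls. The symbols $V^\pi,Q^\pi,V^*,Q^*$ have their usual meanings, and the *loss* of $\pi$ is $\|V^*-V^\pi\|_\infty$. Define the *contrasts* and *gaps* by

$$f_{ab}(x)=Q^*(x,a)-Q^*(x,b),\qquad g(x,a)=V^*(x)-Q^*(x,a).$$

Since $r+g=V^*-\gamma PV^*$, telescoping gives

$$V^*(x)-V^\pi(x)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t g(X_t,A_t)\,\Big|\,X_0=x\Big].\tag{1}$$

A deterministic policy is *$\varepsilon$-accurate* if $g(x,\pi(x))\le\varepsilon$ for all $x$. By (1), its loss is at most $H\varepsilon$. Every deterministic policy is $H$-accurate.

Sections III and IV use only A1. For the rates we take $\mathcal X=[0,1]^d$ with Lebesgue measure $\lambda$. For $s>0$ let $p=\lceil s\rceil-1$. The Hölder ball $\mathcal H(s,L)$ contains the functions whose partial derivatives of order at most $p$ are bounded by $L$, and whose derivatives of order $p$ change by at most $L\|x-y\|_\infty^{s-p}$ between $x$ and $y$.

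**Assumption A2** $f_{ab}\in\mathcal H(s,L)$ for all $a,b$.

**Assumption A3** $\lambda\{|f_{ab}|\le t\}\le Lt^\alpha$ for all $a\ne b$ and $t>0$.

We take $L\ge1$ and $0\le\alpha\le\max(1,1/s)$. Assumption A3 is vacuous for $\alpha=0$, and exponents above this range prevent a contrast from changing sign (cf. [1]). Set

$$\theta=\frac{d-\min(\alpha s,1)}{s}.$$

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d,s,\alpha,L,M$.

## III. ALGORITHM

Let $\varepsilon_j=2^{-j}H$. A *one-step learner* works in rounds $j=1,2,\dots$. In round $j$ it queries states one at a time and then outputs a measurable deterministic policy $\pi_j$. An answer at $x$ is a vector $q\in\mathbb R^M$. Given $\Lambda\ge1$, the answer is *valid* if

$$|q_a-q_b-f_{ab}(x)|\le\varepsilon_j/\Lambda\quad\text{for all }a,b.$$

The learner is *$\Lambda$-tolerant with counts $(N_j)$* if, for every sequence of valid answers, round $j$ uses at most $N_j$ queries and $\pi_j$ is $\varepsilon_j$-accurate. This property depends on the MDP only through its contrasts. The counts need not be known.

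In a one-step problem, averaging $O(\varepsilon_j^{-2})$ rewards gives a valid answer. We want to match this cost in an MDP. Suppose that $\pi$ has loss at most $w$, and let $W=V^*-V^\pi\in[0,w]$. Then

$$Q^*=Q^\pi+\gamma PW,\qquad W(x)=\max_aQ^*(x,a)-Q^\pi(x,\pi(x)).\tag{2}$$

The term $Q^\pi$ is a plain expectation. A *rollout* takes action $a$ at $x$, follows $\pi$ afterwards, and stops with probability $1-\gamma$ after each step. Its total reward has mean $Q^\pi(x,a)$ and second moment at most $2H^2$. Its expected length is $H$.

The term $W$ involves nested maxima, but its range is already small. A search tree of constant width and depth therefore estimates it to a fixed fraction of $w$. Fig. 1 combines the two estimates.

```
Search(x, k)                   // uses π, w, m, B
  if k = 0 then return Ŵ = 0
  for each action a do
    q(a) ← mean of m rollouts of π from (x,a)
    draw Y_1, ..., Y_B from P(·|x,a)
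    Ŵ_i ← Ŵ-output of Search(Y_i, k−1), for i = 1, ..., B
    Q̂(a) ← q(a) + γ (Ŵ_1 + ... + Ŵ_B)/B
  end for
  Ŵ ← max_a Q̂(a) − q(π(x)), clipped to [0,w]
  return Q̂, Ŵ

Plan(learner, J)
  π_0 ← any deterministic policy
  for j = 1 to J do
    run round j of the learner, answering as in Lemma 1
      with π = π_{j−1}, w = 2Hε_j, τ = ε_j/(2Λ)
    π_j ← output of the learner
  end for
  return π_J
```

Fig. 1. Planning with a one-step learner. All draws are fresh.

The tree is the sparse sampling tree of [11], applied after shaping the reward [19] with the potential $V^\pi$. The outer loop is a form of multi-step policy improvement [6]. What matters in their combination is that the tree does not grow as $\varepsilon_j\to0$.

## IV. ERROR PROPAGATION

We first follow the errors through one tree.

*Lemma 1:* Assume A1. Let $\pi$ be deterministic with loss at most $w$, and let $0<\tau\le\min(w,H)$. For any $x$ and $\delta\in(0,1)$, one can estimate all of $Q^*(x,\cdot)$ within $\tau$, with probability at least $1-\delta$, using at most

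$$\exp\!\big(c_0H\log^2(2MHw/\tau)\big)\,\tau^{-2}\log(e/\delta)$$

calls, where $c_0$ is a universal constant.

*Proof:* Put

$$\eta=\frac{\tau}{48H\sqrt M},\quad m=\Big\lceil\frac{2H^2}{\eta^2}\Big\rceil,\quad B=\Big\lceil\frac{w^2}{\eta^2}\Big\rceil,\quad k=\Big\lceil H\log\frac{16w}{\tau}\Big\rceil.$$

Let $\hat Q_i,\hat W_i$ be the outputs of a search of depth $i$. Write $e_i=\sup_x\mathbb E|\hat W_i(x)-W(x)|$, so that $e_0\le w$.

By (2), the bias of $\hat Q_i(x,a)$ is at most $\gamma e_{i-1}$. Each of its two averages has standard deviation at most $\eta$. Bounding the maximum of the centered errors by their Euclidean norm gives

$$\mathbb E\max_a|\hat Q_i(x,a)-Q^*(x,a)|\le\gamma e_{i-1}+2\sqrt M\eta.$$

Clipping does not increase the error, so the second identity in (2) gives $e_i\le\gamma e_{i-1}+3\sqrt M\eta$. Hence

$$\mathbb E\max_a|\hat Q_k(x,a)-Q^*(x,a)|\le\gamma^kw+3H\sqrt M\eta\le\tau/8.$$

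The search expands at most $2(MB)^{k-1}$ nodes, each at expected cost $M(mH+B)$. Its expected cost is thus at most $4mH(MB)^k$. Abort it, returning zero, if it would exceed eight times this amount. By Markov's inequality, it is aborted or errs by more than $\tau$ with probability at most $1/4$.

Take the coordinatewise median of $\lceil8\log(1/\delta)\rceil$ independent searches. By Hoeffding's inequality, more than half of them succeed with probability at least $1-\delta$. Substituting $m$, $B$ and $k$ gives the cost. ∎

*Theorem 2 (Reduction):* Assume A1, and let the learner be $\Lambda$-tolerant with counts $(N_j)$ for the given MDP. Let $\varepsilon,\delta\in(0,1)$ and $J=\lceil\log_2(H^2/\varepsilon)\rceil$. With probability at least $1-\delta$, Plan returns a policy of loss at most $\varepsilon$ after at most

$$\Gamma\sum_{j=1}^J\frac{N_j}{\varepsilon_j^2}\log\frac{2^{J-j+1}(N_j+1)}{\delta}\tag{3}$$

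calls. Here $\Gamma=\exp(c_0'H\log^2(2MH\Lambda))$ and $c_0'$ is universal.

*Proof:* Give the $i$th query of round $j$ the failure probability $\delta2^{j-J-1}/(i(i+1))$. These probabilities sum to at most $\delta$.

Suppose that all earlier answers were valid. Then $\pi_{j-1}$ is $2\varepsilon_j$-accurate, so its loss is at most $w=2H\varepsilon_j$. Lemma 1 with $\tau=\varepsilon_j/(2\Lambda)$ gives a valid answer, except with the assigned probability. The ratio $w/\tau=4H\Lambda$ is the same in every round.

A union bound over the first invalid answer shows that all answers are valid with probability at least $1-\delta$. On this event the costs sum to at most (3), and the loss is at most $H\varepsilon_J\le\varepsilon$. ∎

Apart from the constant factor, (3) is the cost of answering the same queries in a one-step problem. The next result uses a variant of the combination lock (see, e.g., [13]). It shows that $\Gamma$ cannot be replaced by a polynomial in $H$, $M$ and $\Lambda$.

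*Proposition 3:* For $H\ge2$ there is a family of deterministic two-action MDPs with a common $2H$-tolerant learner that has $N_1\le H$ and $N_j=0$ for $j>1$. Every planner that attains loss at most $1/6$ with probability $3/4$ on this family needs at least $\frac34 2^{\lfloor H\rfloor}-1$ calls.

*Proof:* Let $m=\lfloor H\rfloor$ and fix a hidden word $z\in\{0,1\}^m$. A state is a pair $(i,u)\in\mathbb Z_m\times\{0,1\}^m$. An action overwrites the bit $u_i$ and advances $i$. The reward is one if the new word equals $z$, and zero otherwise.

Writing correct bits earns every reward from time $m-1$ onward. A wrong first bit excludes all rewards before time $m$. The action $z_i$ is therefore better by at least $\gamma^{m-1}\ge1/e$ at every state $(i,u)$. Valid answers in round 1 have error at most $1/4$, so $m$ queries reveal $z$.

By (1), a policy of loss at most $1/6$ also reveals $z$. Each simulator call tests a single word. For uniformly random $z$, a planner with $n$ calls thus succeeds with probability at most $(n+1)2^{-m}$. ∎

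## V. $L^\infty$-BOUND FOR SMOOTH CONTRASTS

Let $n^*(\varepsilon)$ be the least budget with which some planner attains loss at most $\varepsilon$, with probability at least $3/4$, on every MDP satisfying A1–A3. A planner is *non-adaptive* if it chooses all its state-action pairs, possibly at random, before seeing any simulator output.

*Theorem 4 (Minimax cost):* Fix $\gamma,d,M,s$ and $0\le\alpha\le\max(1,1/s)$. Let $L\ge L_0(d,s,\alpha,M)$. As $\varepsilon\to0$,

$$n^*(\varepsilon)\asymp\varepsilon^{-2-\theta}\log(1+\varepsilon^{-\theta}),$$

except that for $\alpha s=1<s$ the upper bound has an additional factor $\log(1/\varepsilon)$. The implied constants may depend on $\gamma$. Every non-adaptive planner needs at least $c\varepsilon^{-2-d/s}$ calls. Both lower bounds hold even when all transitions are uniform on $\mathcal X$.

For smooth contrasts that cross zero transversally we have $\alpha=1$, and active sampling removes one dimension. When also $d=1$, the cost is $\Theta(\varepsilon^{-2})$.

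The upper bound rests on counting the cells in which the decision is in doubt. The direct volume argument used in active classification [15] gives $h^{\alpha\min(s,1)-d}$ cells of side $h$. The next lemma improves this when $s>1$ and $0<\alpha<1$. It uses the classical principle that a smooth function which is not flat behaves like a polynomial (cf. [23]).

*Lemma 5:* Let $f\in\mathcal H(s,L)$ satisfy $\lambda\{|f|\le t\}\le Lt^\alpha$ for all $t>0$, and fix $K>0$. At most $C_Kh^{\min(\alpha s,1)-d}$ dyadic cubes of side $h$ meet $\{|f|\le Kh^s\}$. If $\alpha s=1<s$, the bound is multiplied by $\log(2/h)$.

*Proof:* If $s\le1$, each such cube lies in $\{|f|\le(K+L)h^s\}$, and the margin condition gives the claim. Let $s>1$. Constants may now depend on $K$.

*Step 1: one variable.* Let $u$ be the restriction of $f$ to a line parallel to a coordinate axis. For a dyadic length $v\le1$ put $E=\{t:|u(t)|<v|u'(t)|\}$. We claim that

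$$\lambda(E)\le Cv+C\sum_{v\le\ell\le1}\frac v\ell\,\lambda\{|u|\le C\ell^s\},\tag{4}$$

where $\ell$ ranges over dyadic lengths. Call a closed interval $I$ *regular* if $0<\max_I|u^{(j)}|\le2\min_I|u^{(j)}|$ for some $1\le j\le p$.

Suppose that $I$ is regular with index $j$. Let $Z$ consist of its endpoints and the zeros of $u,\dots,u^{(j-1)}$ in $I$. Rolle's theorem gives $|Z|\le C$. For $t\in I\setminus Z$ let $D(t)=\operatorname{dist}(t,Z)$. We show by downward induction on $i$ that

$$|u^{(i)}(t')|\ge\kappa_i|u^{(i)}(t)|\quad\text{whenever }|t'-t|\le D(t)/2.\tag{5}$$

This holds for $i=j$ with $\kappa_j=1/2$. Assume it for $i+1$. Move a distance $D(t)/2$ from $t$ in the direction in which $|u^{(i)}|$ decreases. Neither $u^{(i)}$ nor $u^{(i+1)}$ changes sign along the way, so

$$|u^{(i)}(t)|\ge\tfrac12\kappa_{i+1}D(t)\,|u^{(i+1)}(t)|.\tag{6}$$

This bounds the derivative of $\log|u^{(i)}|$. Integrating, and using $D(t')\ge D(t)/2$, gives (5) with $\kappa_i=e^{-2/\kappa_{i+1}}$. By (6) with $i=0$, every point of $E\cap I$ is within $Cv$ of $Z$. Hence $\lambda(E\cap I)\le Cv$.

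Suppose instead that $I$ is irregular and has length $\ell\ge v$. For each $1\le j\le p$, the maximum of $|u^{(j)}|$ on $I$ is then at most twice the oscillation of $u^{(j)}$. Descending from $j=p$ gives $\max_I|u'|\le2^pL\ell^{s-1}$. If $I$ meets $E$, it follows that $\max_I|u|\le2^{p+1}L\ell^s$.

Bisect $[0,1]$ repeatedly, stopping at intervals that are regular or have length $v$. Each final interval contributes at most $Cv$ to $\lambda(E)$. A final interval of length $\ell<1$ that meets $E$ has an irregular parent, so it lies in $\{|u|\le C\ell^s\}$. Counting these intervals proves (4).

*Step 2: integration.* Let $E_i=\{x:|f(x)|<v|\partial_if(x)|\}$. By (4), Fubini's theorem and the margin condition,

$$\lambda(E_i)\le Cv+Cv\sum_{v\le\ell\le1}\ell^{\alpha s-1}\le Cv^{\min(\alpha s,1)},\tag{7}$$

with an extra factor $\log(2/v)$ if $\alpha s=1$.

*Step 3: counting.* Let $v$ be the least power of two with $v\ge5(d+1)h$. If $v>1$, the total number of cubes is bounded, so assume $v\le1$. Take a cube that meets $\{|f|\le Kh^s\}$. Let $G$ be the maximum of $|\partial_if|$ over the closed cube and all $i$, and fix a maximizing $i$. On the cube, $|f|\le Kh^s+dhG$. Also, $\partial_if$ is within $C_1h^{s-1}$ of a Taylor polynomial $\psi$ of degree at most $p-1$.

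If $G\le\max(K,4C_1)h^{s-1}$, the cube lies in $\{|f|\le Ch^s\}$. There are at most $Ch^{\alpha s-d}$ such cubes.

Otherwise $|f|\le(d+1)hG$ on the cube, and $\max|\psi|\ge3G/4$. By equivalence of norms on polynomials, $\psi$ has Lipschitz constant at most $C\max|\psi|/h$. Thus $|\psi|\ge G/2$ on a fixed fraction of the cube. There $|\partial_if|\ge G/4$, so this fraction lies in $E_i$. The number of such cubes is at most $Ch^{-d}\sum_i\lambda(E_i)$, and (7) finishes the proof. ∎

*Proof of the upper bound in Theorem 4:* On a cube of side $h$, let $\mathcal I$ be tensor-product polynomial interpolation at the centers of its $(p+1)^d$ congruent subcubes. Scaling and Taylor's theorem give constants $\Lambda_0\ge1$ and $c_1$, depending only on $d$ and $s$, such that on the cube

$$\|\mathcal If\|_\infty\le\Lambda_0\max_{\text{nodes}}|f|,\qquad\|f-\mathcal If\|_\infty\le c_1Lh^s\ \text{ for }f\in\mathcal H(s,L).\tag{8}$$

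The learner keeps action sets $\mathcal A_j(x)$, starting from $\mathcal A_0(x)=\mathcal A$. Call $x$ *undecided* in round $j$ if $|\mathcal A_{j-1}(x)|\ge2$. Let $h_j\le1$ be the largest dyadic length with $c_1Lh_j^s\le\varepsilon_j/4$. Partition $\mathcal X$ into cubes of side $h_j$, and query the nodes of each cube that contains an undecided state.

Take $\Lambda=4\Lambda_0$. By (8), the interpolated answers $\hat q$ satisfy $|\hat q_a-\hat q_b-f_{ab}|\le\varepsilon_j/2$ on these cubes. There, set

$$\mathcal A_j(x)=\{a:\hat q_a(x)\ge\max_b\hat q_b(x)-\varepsilon_j/2\},\tag{9}$$

and leave the sets unchanged elsewhere. By induction, $\mathcal A_j(x)$ contains all optimal actions, and each of its members has gap at most $\varepsilon_j$. Let $\pi_j(x)=\min\mathcal A_j(x)$.

At an undecided state, $|f_{ab}|\le2\varepsilon_j$ for some $a\ne b$. If $h_j<1$, then $2\varepsilon_j\le Ch_j^s$. Lemma 5 therefore gives

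$$N_j\le C(1+\varepsilon_j^{-\theta}),\tag{10}$$

with the extra logarithm in the borderline case. Apply Theorem 2 with $\delta=1/4$, and stop the planner if it would exceed (3). Since $\varepsilon_j^{-2}=4^{j-J}\varepsilon_J^{-2}$, the sum has the stated order. ∎

*Proof of the lower bounds:* Let every transition be uniform and every reward be Bernoulli. Actions 1 and 2 have means $1/2+f(x)$ and $1/2$, where $|f|\le1/4$. Each action $a\ge3$ has mean $a/(8M)$. Then $f_{12}=f$, and contrasts involving any other action are bounded away from zero.

*The instances.* Let $\phi_0:\mathbb R^d\to[0,1]$ be smooth and supported in the ball of radius $1/4$, with $\phi_0(0)=1$ and with $1/2$ as a regular value. Define $\phi$ by

$$1-2\phi=\operatorname{sgn}(1-2\phi_0)\,|1-2\phi_0|^{\min(s,1)}.$$

Then $\phi$ is $s$-Hölder. For $t\le1/2$ we have $\lambda\{|1-2\phi|\le t\}\le Ct^{\max(1,1/s)}\le Ct^\alpha$.

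Choose a dyadic $h$ with $16\varepsilon<h^s\le C\varepsilon$. Let $I$ be a union of $\max(1,\lfloor h^{\alpha s-1}\rfloor)$ consecutive grid intervals of length $h$. The slab $\{x:x_d\in I\}$ consists of $N\asymp\varepsilon^{-\theta}$ cubes, with centers $z_i$. Write $\phi_i(x)=\phi((x-z_i)/h)$. For $\omega\in\{-1,1\}^N$ define

$$8f_\omega(x)=\begin{cases}h^s+\operatorname{dist}(x_d,I)^s-h^s\sum_i(1-\omega_i)\phi_i(x),&\alpha s\le1,\\[2pt] x_d-y+h^s\sum_i\omega_i\phi_i(x),&\alpha s>1,\end{cases}$$

where $y$ is the midpoint of $I$. The bumps have disjoint supports, so the Hölder norms are bounded independently of $h$ and $\omega$.

We check the margin condition, for which it suffices to take $t\le1$. Let $\alpha s\le1$. For $t\ge h^s/2$, the set $\{|8f_\omega|\le t\}$ has measure at most $h^{\alpha s}+2t^{1/s}\le Ct^\alpha$. For $t<h^s/2$, it lies within the bumps and has measure at most $Ch^{\alpha s}(t/h^s)^\alpha=Ct^\alpha$. If $\alpha s>1$, then $s>1$ and $\alpha\le1$. For small $h$ we have $\partial_d(8f_\omega)\ge1/2$, so the measure is at most $4t\le4t^\alpha$. Thus A1–A3 hold for $L\ge L_0$.

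Since $f_\omega(z_i)=\omega_ih^s/8$, identity (1) shows that a policy of loss at most $\varepsilon$ determines $\omega$, even if the policy is randomized. Flipping $\omega_i$ changes only the rewards in cube $i$. The Kullback–Leibler divergence per call there is at most $h^{2s}$.

*Two hypotheses.* By Pinsker's inequality and the chain rule, a successful planner makes at least $h^{-2s}/2$ calls in expectation in each cube of the slab. This proves the adaptive bound when $\theta=0$. For a non-adaptive planner these expectations do not depend on the MDP, and each cube of the grid belongs to some slab. Such a planner needs at least $h^{-d-2s}/2$ calls.

*The logarithm.* Let $\theta>0$, let the budget be $n$, and draw $\omega$ uniformly. The likelihood factorizes over the cubes, so the bits are independent given the data. Let $\ell_i$ be their posterior log odds. The best guess of bit $i$ is wrong with posterior probability $p_i=(1+e^{|\ell_i|})^{-1}$.

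The chain rule gives $\mathbb E\sum_i\omega_i\ell_i\le nh^{2s}$. Also $\mathbb E[|\ell_i|-\omega_i\ell_i\mid\text{data}]=2|\ell_i|p_i\le1$. With probability at least $1/2$, the average of the $|\ell_i|$ is therefore at most $u=2(1+nh^{2s}/N)$. On this event, Jensen's inequality gives $\sum_ip_i\ge Ne^{-u}/2$. Recovering every bit with probability $3/4$ thus requires

$$\tfrac34\le\tfrac12+\tfrac12\exp(-Ne^{-u}/2).$$

Hence $u\ge\log(N/2)$, and $n\ge cNh^{-2s}\log N$ for small $\varepsilon$. ∎

The learner above does not use $\alpha$. The need to know $s$ and $L$ can be removed by the aggregation idea of [15].

*Corollary 6 (Adaptation):* There is a planner that receives a budget $n$, but not $s$, $\alpha$ or $L$, with the following property. For each fixed $\gamma$ and each fixed class A1–A3, as $n\to\infty$ its loss is at most $n^{-1/(2+\theta)+o(1)}$ with probability at least $1-1/n$.

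*Proof:* Let $k=\lceil\log\log n\rceil$. For each $s'\in\{i2^{-k}:1\le i\le4^k\}$, run the planner with smoothness $s'$, radius $\log n$, budget $n/4^k$, and failure probability $n^{-2}$ per query. Allow each copy at most $n$ rounds, and keep its last completed action sets.

At each state, intersect these sets in increasing order of $s'$, skipping any set that would make the intersection empty. Play the least remaining action.

For $s'\le s$ we have $\mathcal H(s,L)\subset\mathcal H(s',dL)$. At most $n$ queries are answered. For large $n$, with probability at least $1-1/n$, all copies with $s'\le s$ therefore receive only valid answers and retain the optimal actions. None of them is skipped, so the output is as accurate as each of them.

A fixed dyadic rational $s'<s$ eventually belongs to the grid. The enlarged radius, the confidence level and the divided budget cost this copy only powers of $\log n$. Its loss is at most $n^{-1/(2+\theta(s'))+o(1)}$. Since $\theta$ is continuous in $s$, the claim follows. ∎

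These bounds also control weighted losses. Suppose that, starting from a distribution $\rho$, the normalized discounted state distribution of every policy has density at most $C_\rho$. By (1) and A3, an $\varepsilon$-accurate policy then has $\rho$-average loss at most $HC_\rho M^2L\varepsilon^{1+\alpha}$. For $\alpha s\le1$ this yields $\tilde O(n^{-s(1+\alpha)/(2s+d-\alpha s)})$, the rate in the lower bound for active classification [18].

## VI. POLYNOMIAL DEPENDENCE ON THE HORIZON

The search tree is the only source of the exponential factor. Either of two familiar assumptions makes it unnecessary.

*Theorem 7:* Assume A1–A3 with known parameters, together with one of the following conditions.

(a) $Q^*(\cdot,a)\in\mathcal H(s,LH)$ for every $a$.

(b) $\alpha>0$, and every $P(\cdot|x,a)$ has a density bounded by a known constant $C_P$.

Then loss at most $\varepsilon$ is attained with probability at least $1-\delta$ using

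$$F\,\varepsilon^{-2-\theta}\operatorname{polylog}\big(2H/(\varepsilon\delta)\big)$$

calls. Under (a), $F=CH^{7+\theta+d+2d/s}$. Under (b), $F$ is polynomial in $H$ and $C_P$, with degree depending only on $d,s,\alpha$.

*Proof under (a):* We keep the update (9), but compute $\hat q$ by fitted Q-iteration on the undecided region alone. Trajectories pass through the decided states without any fitting. States are also skipped in [22], where they are the ones at which all actions have nearly equal value.

In round $j$ put $\zeta=\varepsilon_j/(44H)$. Let $h\le1$ be the largest dyadic length with $c_1LHh^s\le\zeta$. Let $U$ be the union of the cubes of side $h$ that contain an undecided state. Since $1\le h_j/h\le CH^{2/s}$, their number is at most $CH^{2d/s}$ times the bound (10). Outside $U$, the one remaining action is optimal.

We need a fitting operator that is almost an averager in the sense of [9]. Split each cube into $S^d$ subcubes, and let $y(x)$ be the center of the subcube containing $x$. Define

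$$(\Pi f)(x)=f(y(x))+(\mathcal If)(x)-(\mathcal If)(y(x)).$$

Its nodes are these centers together with the nodes of $\mathcal I$. The Lipschitz bound for polynomials and (8) give $\|\Pi f\|_\infty\le(1+C/S)\max_{\text{nodes}}|f|$. Choose $S=O(H)$ so that this factor is at most $1+1/(2H)$. The error $(f-\Pi f)(x)$ is the difference of the values of $f-\mathcal If$ at $x$ and $y(x)$. Hence $\|\Pi Q^*-Q^*\|_\infty\le2\zeta$ on $U$.

From each node and action, simulate trajectories that use the known optimal action outside $U$. Stop each at the first time $\sigma\ge1$ at which it is in $U$ or has length $\lceil H\log(H/\zeta)\rceil$. Let $\hat TQ$ be the sample mean of

$$\sum_{t<\sigma}\gamma^tR_t+\gamma^\sigma\mathbb I\{X_\sigma\in U\}\max_aQ(X_\sigma,a).$$

For fixed samples, $\hat T$ is $\gamma$-Lipschitz in the supremum norm. For $Q=Q^*$ the displayed variable lies in $[0,H]$. By optional stopping, its mean is within $\zeta$ of $Q^*$. Thus $\tilde O(H^2/\zeta^2)$ trajectories per node and action give $|\hat TQ^*-Q^*|\le2\zeta$ at all nodes, with probability at least $1-\delta/J$. On this event, every bounded $Q$ on $U\times\mathcal A$ satisfies

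$$\|\Pi\hat TQ-Q^*\|_\infty\le\Big(1-\frac1{2H}\Big)\|Q-Q^*\|_\infty+5\zeta.$$

Start from zero and iterate $\lceil2H\log(H/\zeta)\rceil$ times on the same samples. The error is then at most $11H\zeta=\varepsilon_j/4$, as (9) requires.

Round $j$ has $\tilde O(H^{d+2d/s}(1+\varepsilon_j^{-\theta}))$ nodes, each costing $\tilde O(H^5\varepsilon_j^{-2})$ calls. Summing up to $\varepsilon_J\asymp\varepsilon/H$ gives the claim. ∎

*Proof under (b):* Use the learner of Section V. The policy $\pi_{j-1}$ errs only where some contrast has modulus at most $2\varepsilon_j$. Every state after the initial one has density at most $C_P$, so (1) and A3 give

$$\|Q^*-Q^{\pi_{j-1}}\|_\infty\le HC_PM^2L(2\varepsilon_j)^{1+\alpha}.$$

This is at most $\varepsilon_j/(4\Lambda)$ once $\varepsilon_j\le\varepsilon_*:=c(HC_P)^{-1/\alpha}$. From then on, plain rollouts of $\pi_{j-1}$ give valid answers with high probability, at cost $\tilde O(H^3\varepsilon_j^{-2})$ each.

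For the earlier rounds it suffices to roll out one policy $\tilde\pi$ with $\|Q^*-Q^{\tilde\pi}\|_\infty\le\varepsilon_*/(4\Lambda)$. We find it using the principle behind G-estimation [20]: adding the true gaps to the rewards makes all actions equally good.

For $\xi\le1$, the ball $\mathcal H(s,L)$ has a uniform $\xi$-net of log-cardinality at most $C\xi^{-d/s}$ [12]. The possible gap functions therefore have a $\xi$-net $\mathcal G$ with $\log|\mathcal G|\le C\xi^{-d/s}$, whose members satisfy $0\le\tilde g\le2L$ and $\min_a\tilde g(x,a)=0$.

For $\tilde g\in\mathcal G$, let $\tilde Q$ be the action-value function of the constant policy 1 under the reward $r+\tilde g$. Put

$$\tilde V=\tilde Q(\cdot,1),\qquad e=\tilde Q-\tilde V,\qquad\mathcal E(\tilde g)=\int\max_a|e(x,a)|\,dx.$$

For $\tilde g=g$, telescoping gives $\tilde Q(x,a)=V^*(x)$ and $e=0$. Some member of the net thus has $\mathcal E\le2H\xi$.

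Draw uniform states, and estimate $\tilde Q$ at each of them from truncated trajectories. The same trajectories serve every $\tilde g$. Apply Hoeffding's inequality to the inner and outer averages, with a union bound over the net. All values $\mathcal E(\tilde g)$ are then estimated within $\xi$, with probability at least $1-\delta/2$, at a cost polynomial in $H$, $1/\xi$ and $\log(1/\delta)$. The empirical minimizer has $\mathcal E\le4H\xi$. Let $\tilde\pi$ choose actions at which this $\tilde g$ vanishes.

Since $r=e-\tilde g+\tilde V-\gamma P\tilde V$, every policy satisfies

$$Q^\pi(x,a)=\tilde V(x)+\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t(e-\tilde g)(X_t,A_t)\,\Big|\,X_0=x,A_0=a\Big].$$

The term $t=0$ is common to all policies. In the later terms $\tilde g\ge0$, with equality under $\tilde\pi$. Therefore $Q^*-Q^{\tilde\pi}\le2HC_P\,\mathcal E\le8H^2C_P\xi$. Take $\xi=\varepsilon_*/(32\Lambda H^2C_P)$. The remaining cost follows from (10). ∎

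The hard instances of Theorem 4 have smooth $Q^*$ and uniform transitions. For $L\ge L_0$, the exponent in Theorem 7 is therefore optimal under either condition.

## VII. SWITCHING-SURFACE AND LINEAR PROBLEMS

Theorem 2 also applies without A2. We give two examples, each with $\gamma$ and $\delta$ fixed.

In bang-bang control, such as the visual-servoing task of [8], a policy is described by its switching surfaces. Suppose that $M=2$, $d\ge2$ and

$$f_{12}(x)=\kappa(x)\big(x_d-\beta(x_1,\dots,x_{d-1})\big).$$

Here $\beta\in\mathcal H(s,L)$ takes values in $[0,1]$, and $\kappa$ is any measurable function with values in $[1/L,L]$. This is a boundary-fragment model as in [4]. The contrast may be discontinuous off the surface.

Put $\tau=\varepsilon_j/\Lambda$. A valid answer can have the wrong sign only where $|x_d-\beta|\le L\tau$. Bisection in $x_d$ thus locates $\beta$ at an interpolation node within $2L\tau$, using logarithmically many queries. Take $\Lambda=4L^2\Lambda_0$ and the largest dyadic $h\le1$ with $c_1Lh^s\le\varepsilon_j/(2L)$. By (8) in dimension $d-1$, the interpolated surface is within $\varepsilon_j/L$ of $\beta$. The policy that switches there is $\varepsilon_j$-accurate. Theorem 2 gives a cost of $O(\varepsilon^{-2-(d-1)/s}\log^2(1/\varepsilon))$ for arbitrary dynamics.

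Next suppose that $f_{ab}(x)=\langle\varphi(x),v_a-v_b\rangle$ for a known bounded feature map whose range spans $\mathbb R^D$. This includes every MDP whose optimal action values are linear in $\varphi$. Choose $D$ states whose features have at least half the largest possible absolute determinant. By Cramer's rule, every $\varphi(x)$ is a combination of these features with coefficients in $[-2,2]$, so they form an approximate barycentric spanner [2]. Querying these states, extrapolating and acting greedily is a $2D$-tolerant learner with $N_j=D$. For fixed $D$ and $M$, planning therefore costs $O(\varepsilon^{-2})$.

## VIII. DISCUSSION

For a fixed discount factor, a planner can run any tolerant one-step learner at a constant multiple of its one-step cost. This gives the minimax cost for smooth contrasts under a margin condition, and shows how much is lost by fixing the sampling distribution. Variables that are known not to affect the contrasts can be ignored by the learner, even when they affect the rewards and the dynamics.

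Several questions remain. The factor $\Gamma$ is too large for the general algorithm to be practical at long horizons. Proposition 3 shows that an exponential factor is needed for a general reduction, but we do not know whether it is needed under A1–A3 alone. We have not optimized the powers of $H$ in Theorem 7. Our bounds count simulator calls, and the search over the net in Theorem 7(b) is not computationally efficient. Finally, the results use calls at arbitrary states. It would be useful to know how much of the gain survives when only previously visited states can be queried.
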